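\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,geometry,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[theo]{Condition}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfW}{\boldsymbol{W}}
\newcommand{\bfD}{\boldsymbol{D}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfx}{\boldsymbol{x}}

\title{Marginal expected shortfall manipulation under multivariate regular variation}
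\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal expected shortfall of a bank is computed on a market downturn that the bank's own loss helps to define. We ask whether a bank can lower it by losing more. For nonnegative, multivariate regularly varying losses with tail index $\gamma\in(0,1)$ and no negligible margin, a reduction by a fixed fraction at all high levels is possible if and only if the mean of the bank's angular component exceeds its essential infimum by more than $\gamma/(1-\gamma)$. In particular, it is impossible when $\gamma\geq1/2$. We find the largest reduction over all integrable additions of loss, and an explicit addition that attains it. Below the threshold, under a density condition, we find the exact exponent at which the saving vanishes. When all banks may add losses, a regularly varying equilibrium exists, and every such equilibrium inflates the extreme expected shortfall of the market by at most an explicit factor that does not depend on the number of banks. Extreme marginal expected shortfall is quasi-convex along all mixtures of jointly regularly varying positions if and only if $\gamma\geq1/3$. The criterion and the optimal addition extend to signed returns, for which heavy tails alone give no protection.
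\end{abstract}

\section{Introduction}\label{sec:intro}

A systemic risk measure that sets capital charges also sets incentives. Let $X_1,\ldots,X_d$ be the losses of $d\geq2$ banks, $R=X_1+\cdots+X_d$ the loss of the market and $Q_R(\tau)$ its $\tau$-quantile. The Expected Shortfall (ES) of the market and the Marginal Expected Shortfall (MES) of bank $j$ are
\begin{equation}\label{eq:MES}
\Theta(\tau)=\E\{R\mid R>Q_R(\tau)\},\qquad \theta_j(\tau)=\E\{X_j\mid R>Q_R(\tau)\},
\end{equation}
see \citet{acharya2017}. For regularly varying losses with tail index $\gamma<1$, \citet{padoan2023} base their inference on the formula
\begin{equation}\label{eq:PRS}
\theta_j(\tau)\sim Q_R(\tau)\,\frac{\ow_j}{1-\gamma},\qquad\tau\uparrow1,
\end{equation}
where $\ow_j$ is the mean of the $j$th angular component; see also \citet{joe2011} and \citet{asimit2011}.

In the bivariate setting of \citet{cai2015} the market is simply a second variable. In \eqref{eq:PRS}, instead, the bank affects both factors. Suppose it takes on extra losses in the downturns in which it plays a small part. Then $Q_R$ increases, but those downturns become more frequent in the tail and $\ow_j$ may decrease. Can the second effect prevail, so that a bank that loses at least as much in every scenario is charged less?

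Perverse responses of risk contributions are known from examples. \citet{loffler2018} exhibit changes in a bank's risk that increase the risk of the system and lower the bank's measured contribution. \citet[Example 1]{holden2024} notes that a unit can reduce its Value-at-Risk allocation by promising a contingent gift to charity. The same idea appears in exchange economies as the destruction of endowments \citep{postlewaite1979}. \citet{csoka2016} and \citet{guan2023} prove that certain natural axioms for allocation rules are incompatible. On the quantitative side, the MES is at least the difference between the ES of the market with and without the bank \citep[Proposition 2.2]{tasche2007}, and \citet{chen2025} bound it when the margins are fixed and the dependence is unknown. To our knowledge, no earlier result determines when added losses lower the extreme MES, or by how much.

We answer both questions. For nonnegative losses, bank $j$ can save a fixed fraction of its MES at all high levels exactly when
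\[
\ow_j-\uw_j>\frac{\gamma}{1-\gamma},
\]
where $\uw_j$ is the essential infimum of its angular component. An optimal strategy is to put a floor under its share of the market loss, and the floor solves a scalar equation. The competing additions need not be regularly varying. This is the main difficulty: an addition tailored to one level can beat the threshold at that level, so the proof has to compare different levels. Below the threshold, and under a density condition, we determine the exponent at which savings must decay.

Two further results concern the market as a whole and the choice between positions. When all banks may add losses, regularly varying equilibria exist, and their effect on the market ES has a dimension-free bound. The bound is attained by $d$ independent, identically distributed banks when $\gamma=1/(d^2+1)$. For jointly regularly varying positions, a mixture can have a larger extreme MES than both of its ingredients only if $\gamma<1/3$, and this does happen for every such $\gamma$.

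Section \ref{sec:model} presents the model and the results for one bank. Sections \ref{sec:game} and \ref{sec:div} deal with equilibria and diversification. Section \ref{sec:appl} compares the thresholds with published estimates, and Section \ref{sec:ext} covers signed returns. All proofs are in the Appendix.

\section{Statistical model}\label{sec:model}

We work on an atomless probability space. Let $\bfX=(X_1,\ldots,X_d)^\top$ take values in $[0,\infty)^d$ and be regularly varying with tail index $\gamma\in(0,1)$ \citep[Ch.~6]{resnick2007}. That is, $\Prob(R>x)$ is regularly varying with index $-1/\gamma$, and the law of $\bfX/R$ given $R>x$ converges weakly to a probability measure $H$ on the unit simplex. Let $\bfW$ have law $H$ and put
\[
\alpha=\frac1\gamma,\qquad \beta=\frac{\gamma}{1-\gamma}=\frac1{\alpha-1},\qquad \ow_j=\E W_j,\qquad \uw_j=\operatorname{ess\,inf}W_j.
\]
We assume that no margin is negligible, i.e.\ $\ow_j>0$ for all $j$. We write $\|\xi\|_\alpha=(\E|\xi|^\alpha)^{1/\alpha}$.

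Added losses may create atoms, which we treat by the usual convention \citep{kalkbrener2005,mohammed2026}. For an integrable variable $\xi$, let
\[
I_\tau(\xi)=\ind\{\xi>Q_\xi(\tau)\}+c\,\ind\{\xi=Q_\xi(\tau)\},
\]
with $c\in[0,1]$ such that $\E I_\tau(\xi)=1-\tau$, and let $\ES_\xi(\tau)=\E\{\xi I_\tau(\xi)\}/(1-\tau)$. An \emph{addition} is any integrable random variable $D\geq0$. If bank $j$ adds $D$ to its loss and the other losses are unchanged, then \eqref{eq:MES} becomes
\[
\Theta^D(\tau)=\ES_{R+D}(\tau),\qquad \theta_j^D(\tau)=\frac{\E\{(X_j+D)I_\tau(R+D)\}}{1-\tau}.
\]
The case $D=0$ defines $\Theta$ and $\theta_j$, and $\theta_j/\Theta\to\ow_j$. We say that bank $j$ \emph{can manipulate} its extreme MES if $\limsup_{\tau\uparrow1}\theta_j^D(\tau)/\theta_j(\tau)<1$ for some addition $D$.

Fix $j$. For $u<1$ the \emph{floor} at $u$ is the addition
\begin{equation}\label{eq:floor}
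D_u=\frac{(uR-X_j)_+}{1-u}.
\end{equation}
It is the smallest addition after which the bank bears at least a fraction $u$ of the market loss. Set
\[
T(u)=\left\|\max\left(1,\frac{1-W_j}{1-u}\right)\right\|_\alpha,\qquad v=\|1-W_j\|_\alpha.
\]
Our main result is the following.

\begin{theo}\label{theo:main}
The equation
\begin{equation}\label{eq:root}
\E(W_j-u)_+=\beta\,T(u)^\alpha
\end{equation}
has a unique root $u^*\in(-\infty,1)$. Let $m_j=(u^*+\beta)T(u^*)$.
\begin{enumerate}
\item Every addition $D$ satisfies
\[
\limsup_{\tau\uparrow1}\frac{\theta_j^D(\tau)}{\Theta(\tau)}\geq m_j.
\]
For $D=D_{u^*}$ we have $\theta_j^D/\Theta\to m_j$ and $\Theta^D/\Theta\to T(u^*)$.
\item We have $m_j\leq\ow_j$, with strict inequality if and only if $\ow_j-\uw_j>\beta$.
\item For $\delta\in(0,1)$ and $L=(1-\gamma)\log(1/\delta)$,
\[
\liminf_{p\downarrow0}\ \inf_D\ \sup_{\delta p\leq1-\tau\leq p}\frac{\theta_j^D(\tau)}{\Theta(\tau)}\geq\frac{Lm_j+1-v}{L+1}.
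\]
\end{enumerate}
\end{theo}

Part (c) is uniform in the addition. As $L\to0$ its right-hand side tends to $1-v$, which is the bound given by the inequality of \citet{tasche2007}. As $L\to\infty$ it tends to the exact value $m_j$.

\begin{cor}\label{cor:half}
Bank $j$ can manipulate its extreme MES if and only if $\ow_j-\uw_j>\beta$. Manipulation is impossible for all angular measures if and only if $\gamma\geq1/2$. Moreover,
\begin{equation}\label{eq:worst}
m_j\geq\min_{t\geq1}\left\{t-(1-\ow_j)^\gamma(1-\ow_jt^{-\alpha})^{1-\gamma}\right\},
\end{equation}
with equality under asymptotic independence. For fixed $\ow_j$, the right-hand side tends to zero as $\gamma\downarrow0$.
\end{cor}

For example, take two independent, identically distributed banks with $\gamma=1/5$. Equation \eqref{eq:root} reads $4(1-u)=1+(1-u)^{-5}$, so that $u^*\approx0.158$, $T(u^*)\approx1.110$ and $m_1\approx0.453$, whereas $1-v\approx0.129$. By losing more, the first bank lowers its extreme MES by $9\%$. The ES of the market rises by $11\%$ and the MES of the other bank by $31\%$.

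Theorem \ref{theo:main} requires one addition to work across levels. If the bank may tailor the addition to a single level, the threshold disappears. Let
\[
\Psi(u)=uT(u)+T(u)^{1-\alpha}\,\E(W_j-u)_+,
\]
which is the limit of $\theta_j^{D_u}/\Theta$, as shown in the Appendix.

\begin{prop}\label{prop:single}
As $\tau\uparrow1$,
\[
\inf_D\frac{\theta_j^D(\tau)}{\Theta(\tau)}\to\inf_{u<1}\left[\Psi(u)-\gamma\left\{T(u)-T(u)^{1-\alpha}\right\}\right].
\]
If $W_j$ is not constant, the limit is smaller than $\ow_j$ for every $\gamma\in(0,1)$.
\end{prop}

A bank below the threshold may still lower its MES at all high levels, by a fraction that tends to zero. To measure this fraction we need a condition at the density level.

\begin{cond}\label{cond:dens}
The law of $R$ has a density $f_R$ near infinity, with $rf_R(r)/\Prob(R>r)\to\alpha$. A version of the law of $X_j/R$ given $R=r$ converges weakly to the law of $W_j$ as $r\to\infty$. Finally, $\uw_j=0$.
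\end{cond}

The condition follows from the first-order density assumption of \citet[Section 2]{padoan2023}, under which the angular density is positive. Their second-order conditions are not needed.

\begin{theo}\label{theo:speed}
Assume Condition \ref{cond:dens} and $\ow_j\leq\beta$. Let $\kappa_j=\gamma/\ow_j-(1-\gamma)$ and $\eta>0$. An addition $D$ such that
\begin{equation}\label{eq:saving}
\theta_j^D(\tau)\leq\{1-(1-\tau)^\eta\}\,\theta_j(\tau)\quad\text{for all $\tau$ close to $1$}
\end{equation}
exists if $\eta>\kappa_j$, and does not exist if $\eta<\kappa_j$.
\end{theo}

The exponent $\kappa_j$ decreases to zero as $\ow_j$ increases to the threshold $\beta$.

\section{Equilibrium}\label{sec:game}

Suppose now that each bank chooses an addition. For a profile $\bfD=(D_1,\ldots,D_d)^\top$, let $R^{\bfD}$, $\Theta^{\bfD}$ and $\theta_j^{\bfD}$ refer to the losses $\bfX+\bfD$. The cost of bank $j$ is $\limsup_{\tau\uparrow1}\theta_j^{\bfD}(\tau)/\Theta(\tau)$. A profile is an \emph{equilibrium} if no bank can reduce its cost by switching to any other addition, the random variables chosen by the others being held fixed.

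We say that an integrable vector $\boldsymbol\xi$ has the bounded, nonnull random vector $\boldsymbol\zeta$ as a \emph{generator} if, as $p\downarrow0$,
\begin{equation}\label{eq:gen}
\frac1p\,\Prob\left\{\frac{\boldsymbol\xi}{Q_R(1-p)}\in B\right\}\to\int_0^\infty\Prob(r\boldsymbol\zeta\in B)\,\alpha r^{-\alpha-1}\diff r
\end{equation}
for all continuity sets $B$ of the limit that are bounded away from the origin. This is regular variation on the scale of $R$, and $\bfX$ has generator $\bfW$. A profile is \emph{regular} if $(\bfX,\bfD)$ has a generator. In that case the limit $T_{\bfD}=\lim_{\tau\uparrow1}\Theta^{\bfD}(\tau)/\Theta(\tau)$ exists and equals the sum of the costs. Its largest value over regular equilibria is a price of anarchy in the sense of \citet{koutsoupias1999}.

\begin{theo}\label{theo:game}
In the model of Section \ref{sec:model} the following hold.
\begin{enumerate}
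\item There is a regular equilibrium of the form $X_j+D_j=\max(X_j,u_jR^{\bfD})$, $j=1,\ldots,d$, with $u_j\geq0$ and $\sum_ju_j<1$.
\item Every regular equilibrium satisfies $T_{\bfD}=1$ if $\gamma\geq1/2$, and
\begin{equation}\label{eq:poa}
T_{\bfD}\leq\frac1{2\sqrt\beta-\beta}\qquad\text{if }\gamma<1/2.
\end{equation}
\item If $H$ is uniform on the vertices of the simplex and $d\beta\leq1$, there is a regular equilibrium with $T_{\bfD}=d/\{1+d(d-1)\beta\}$. It attains \eqref{eq:poa} when $\gamma=1/(d^2+1)$.
\end{enumerate}
\end{theo}

The bound depends on neither $d$ nor $H$. Taking $d=\lfloor\beta^{-1/2}\rfloor$ in (c) shows that the worst case over all markets is asymptotic to $1/(2\sqrt\gamma)$ as $\gamma\downarrow0$. In the two-bank example above, the equilibrium in (c) has both floors at $1/4$, and each bank is charged one third more than if neither had acted.

\section{Diversification}\label{sec:div}

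Besides increasing with losses, a charge should not penalise diversification. For the extreme quantile of a portfolio of nonnegative losses the dividing line is $\gamma=1$ \citep{mainik2010}. For the MES of a bank inside a market it is different.

Let $X^{(0)},X^{(1)}$ be two positions available to a bank, and let $Z$ be the loss of all the other banks. Assume that $(X^{(0)},X^{(1)},Z)$ is nonnegative and regularly varying with tail index $\gamma\in(0,1)$, and that the angular component of $Z$ has positive mean. For $\lambda\in[0,1]$, let $\theta^{(\lambda)}$ be the MES of $X^{(\lambda)}=(1-\lambda)X^{(0)}+\lambda X^{(1)}$ in the market $X^{(\lambda)}+Z$. The extreme MES and the angular mean of the mixture are described by
\[
\Phi(\lambda)=\lim_{\tau\uparrow1}\frac{\theta^{(\lambda)}(\tau)}{\ES_Z(\tau)},\qquad \ow(\lambda)=\lim_{\tau\uparrow1}\frac{\theta^{(\lambda)}(\tau)}{\ES_{X^{(\lambda)}+Z}(\tau)}.
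\]

\begin{theo}\label{theo:div}
If $\ow(\lambda)\leq2\beta$ for all $\lambda\in[0,1]$, then $\Phi$ is quasi-convex, and in particular $\Phi(\lambda)\leq\max\{\Phi(0),\Phi(1)\}$. This is always the case when $\gamma\geq1/3$. Conversely, if $\gamma<1/3$ and $2\beta<b<1$, there is a vector $(X^{(0)},X^{(1)},Z)$ as above with $\ow(\lambda)<b$ for all $\lambda$ and
\[
\Phi(1/2)>\Phi(0)=\Phi(1).
\]
\end{theo}

Thus the critical share for diversification is twice the critical share for monotonicity.

\section{The thresholds in a macroprudential policy application}\label{sec:appl}

\citet{padoan2023} fit the model of Section \ref{sec:model} to 23 banks from the US and Canada. They report a tail index of about $0.35$ for the market, which gives $\beta\approx0.54$. The largest estimated share of the market ES is $18.88\%$. At these values no bank can manipulate its extreme MES, and the exponent in Theorem \ref{theo:speed} is about $1.2$ for the largest bank. The first conclusion survives at $\gamma=0.28$, the low end of their individual estimates, where $\beta\approx0.39$.

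Concentration would change the picture. The four largest shares add up to $52.0\%$ and the five largest to $57.9\%$. With a positive angular density, a merger of those five would cross the threshold. The value $1/3$ in Theorem \ref{theo:div} lies within the range of the individual estimates, but the reported shares are far below $2\beta$.

These comparisons use point estimates only. They also take the nonnegative model at face value, although returns have both signs. The next section shows that this matters.

\section{Extension to signed returns}\label{sec:ext}

Let the loss $X_j$ of the bank and the loss $Z$ of the rest of the market be real-valued. Assume that the right tail of $R=X_j+Z$ is regularly varying with tail index $\gamma\in(0,1)$, and that $(X_j,Z)$ has a generator $(Y,V)$ with $\Prob(V>0)>0$. Then $S=Y+V$ satisfies $\E S_+^\alpha=1$. Define
\begin{gather*}
K_u=\max\left(S,\frac V{1-u},0\right),\qquad T(u)=\|K_u\|_\alpha,\qquad v=\|V_+\|_\alpha,\\
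\ow_j=\E(YS_+^{\alpha-1}),\qquad \uw_j=\sup\{u<1:V\leq(1-u)S_+\text{ a.s.}\},
\end{gather*}
with $\sup\emptyset=-\infty$. We still have $\theta_j/\Theta\to\ow_j$. The choice $(Y,V)=(W_j,1-W_j)$ gives back Section \ref{sec:model}.

\begin{theo}\label{theo:signed}
Under these assumptions all statements of Theorem \ref{theo:main} hold, with \eqref{eq:root} replaced by
\[
\E\{(Y-uS)_+S_+^{\alpha-1}\}=\beta\,T(u)^\alpha.
\]
\end{theo}

If $\Prob(V>0,S\leq0)>0$, as for a nonsingular multivariate Student-$t$ law, then $\uw_j=-\infty$. In that case $m_j<\ow_j$ whatever the tail index and the size of the bank. A negative floor means giving away part of the gains made while the others suffer large losses. Heavy tails therefore protect the MES of nonnegative losses, but not that of signed returns in general.

\appendix
\section{Proofs}

We write $p=1-\tau$ and regard $Q=Q_R(1-p)$, $\Theta$, $\theta_j$ and their versions with additions as functions of $p$. Limits are taken as $p\downarrow0$ unless stated otherwise. We use the standard identities \citep{acerbi2002}
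\begin{equation}\label{eq:ES}
p\,\ES_\xi(\tau)=\int_0^pQ_\xi(1-s)\,\diff s=pQ_\xi(\tau)+\E\{\xi-Q_\xi(\tau)\}_+.
\end{equation}
The last expression shows that $\E(\xi I)\leq p\,\ES_\xi(\tau)$ whenever $0\leq I\leq1$ and $\E I=p$. If $\boldsymbol\xi$ has generator $\boldsymbol\zeta$ and $\phi$ is continuous and positively homogeneous of degree one, then \eqref{eq:gen} also holds for $\phi(\boldsymbol\xi)$ and $\phi(\boldsymbol\zeta)$, by continuous mapping.

\subsection{Two lemmas}

The first lemma is a version of the known formula \eqref{eq:PRS}.

\begin{lem}\label{lem:lim}
Let $(\xi_1,\xi_2)$ have generator $(Y,S)$, with $T=\|S_+\|_\alpha>0$. Then $Q_{\xi_2}(\tau)/Q\to T$. If $q_p/Q\to t>0$ and $\ind\{\xi_2>q_p\}\leq I\leq\ind\{\xi_2\geq q_p\}$, then
\[
\frac{\E I}p\to\left(\frac Tt\right)^\alpha,\qquad\frac{\E(\xi_1I)}{p\,\Theta}\to t^{1-\alpha}\,\E(YS_+^{\alpha-1}).
\]
\end{lem}

\begin{proof}
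By \eqref{eq:gen}, $\Prob(\xi_2>tQ)/p\to(T/t)^\alpha$ for all $t>0$, which gives the quantile limit. The tail of $|\xi_1|+|\xi_2|$ is asymptotically proportional to that of $R$. By Karamata's theorem, $\Theta/Q\to\alpha/(\alpha-1)$ and
\[
\limsup_{p\downarrow0}\frac{\E(|\xi_1|;\,|\xi_1|>NQ)}{pQ}=O(N^{1-\alpha}),\qquad N\to\infty.
\]
Truncation and \eqref{eq:gen} therefore give
\[
\frac{\E(\xi_1;\,\xi_2>tQ)}{pQ}\to\int_0^\infty\E(rY;\,rS>t)\,\alpha r^{-\alpha-1}\diff r=\frac{\alpha}{\alpha-1}\,t^{1-\alpha}\,\E(YS_+^{\alpha-1}).
\]
For general $I$ and any $\eps\in(0,t)$, eventually $|I-\ind\{\xi_2>tQ\}|\leq\ind\{t-\eps<\xi_2/Q\leq t+\eps\}$. Apply the limits just obtained, with $|\xi_1|$ in place of $\xi_1$, and let $\eps\downarrow0$.
\end{proof}

\begin{lem}\label{lem:der}
Let $0\leq Y\leq S$ be bounded random variables with $\Prob(S>0)>0$, and let $|h|\leq CS$ for a constant $C$. For small $|s|$ put
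\[
T=\|S+sh\|_\alpha,\qquad\varphi(s)=T^{1-\alpha}\,\E\{(Y+sh)(S+sh)^{\alpha-1}\}.
\]
Let $\langle\cdot\rangle$ denote expectation under the density $(S+sh)^\alpha/T^\alpha$, and set
\[
A=\frac{Y+sh}{S+sh},\quad U=\frac h{S+sh},\quad w=\langle A\rangle,\quad a=\langle U\rangle,\quad c=\langle(U-a)(A-w)\rangle.
\]
Then
\begin{gather}
\varphi'=T\{a+(\alpha-1)c\}=\frac T\beta\,\langle U(A-w+\beta)\rangle,\label{eq:d1}\\
\frac{\varphi''+2(\alpha-1)c\,\varphi'}{(\alpha-1)T}=\big\langle(U-a)^2\{2-(\alpha-1)w+(\alpha-2)A\}\big\rangle+2(\alpha-1)c^2.\label{eq:d2}
\end{gather}
\end{lem}

\begin{proof}
Since $h/S$ is bounded, we may differentiate under the expectation. We have $T'=aT$, $U'=-U^2$, $A'=U(1-A)$ and $\langle f\rangle'=\langle f'\rangle+\alpha\langle f(U-a)\rangle$. With $\sigma^2=\langle(U-a)^2\rangle$ and $k=\langle(U-a)^2(A-w)\rangle$, this yields
\begin{gather*}
w'=a(1-w)+(\alpha-1)c,\qquad a'=(\alpha-1)\sigma^2-a^2,\\
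c'=(-k-2ac)+\{\sigma^2(1-w)-k-ac\}+\alpha k.
\end{gather*}
As $\varphi=Tw$, we obtain \eqref{eq:d1} and then
\[
\varphi''=(\alpha-1)T\{\sigma^2(2-w)+(\alpha-2)k-2ac\}.
\]
Substituting $k=\langle(U-a)^2A\rangle-w\sigma^2$ and $a=\varphi'/T-(\alpha-1)c$ gives \eqref{eq:d2}.
\end{proof}

\subsection{Proof of Theorems \ref{theo:main} and \ref{theo:signed}}

It suffices to work in the setting of Section \ref{sec:ext}. We drop the index $j$.

\medskip\noindent\emph{Step 1: the best floor.}
We have $R+D_u=\max\{R,Z/(1-u)\}$ and $X+D_u=(R+D_u)-Z$. With $J(u)=\E(VK_u^{\alpha-1})$, Lemma \ref{lem:lim} gives
\[
\Theta^{D_u}/\Theta\to T(u),\qquad\theta^{D_u}/\Theta\to\Psi(u):=T(u)-J(u)T(u)^{1-\alpha}.
\]
Since $\{(1-u)K_u-V\}K_u^{\alpha-1}=(Y-uS)_+S_+^{\alpha-1}$ pointwise,
\begin{equation}\label{eq:e}
e(u):=\frac{\Psi(u)}{T(u)}-u=\frac{\E\{(Y-uS)_+S_+^{\alpha-1}\}}{T(u)^\alpha}.
\end{equation}
In particular $\Psi$ agrees with the function defined in Section \ref{sec:model}.

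The function $T$ is continuous, equals $1$ for $u\leq\uw$, and increases strictly to infinity on $(\uw,1)$. As $u\to-\infty$ we have $T(u)\to1$ and $\Psi(u)\to\ow$. By \eqref{eq:e}, $e$ is continuous and nonincreasing, and it decreases strictly while positive. Its limits at $-\infty$ and $1$ are $\infty$ and $0$. Hence $e(u)=\beta$ has a unique root $u^*$, and $\Psi(u^*)=m$.

Put $z=1/(1-u)$. For each outcome, $K_u^\alpha$ and $VK_u^{\alpha-1}$ are locally Lipschitz in $z>0$. Their derivatives are, almost everywhere,
\[
\alpha z^{\alpha-1}V_+^\alpha\ind\{zV>S_+\}\qquad\text{and}\qquad(\alpha-1)z^{\alpha-2}V_+^\alpha\ind\{zV>S_+\}.
\]
By Fubini's theorem, $T$ and $J$ are locally absolutely continuous and $J'=(\alpha-1)(1-u)T^{\alpha-1}T'$ almost everywhere. As $e=1-u-J/T^\alpha$, it follows that
\begin{equation}\label{eq:Psi}
\Psi'=(1-e/\beta)\,T'.
\end{equation}
Thus $m=\min_u\Psi(u)\leq\ow$. For $u\leq\uw$ we have $\Psi(u)=\ow$ and $e(u)=\ow-u$. If $\ow-\uw\leq\beta$, then $u^*=\ow-\beta\leq\uw$ and $m=\ow$. Otherwise $u^*>\uw$, so $T(u^*)>1$, and \eqref{eq:Psi} gives $m<\ow$. This proves (b) and the second part of (a).

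\medskip\noindent\emph{Step 2: a bound at each level.}
For small $p$ and $t\geq1$ let
\[
G_p(t)=\sup\left\{\frac{\E(ZI)}{p\,\Theta}:\ \ind\{R>tQ\}\leq I\leq1,\ \E I=p\right\}.
\]
The function $G_p$ is nondecreasing and bounded by $\ES_Z/\Theta$, which tends to $v$. We bound it further by a Neyman--Pearson argument. Given $t>1$, choose $u$ with $T(u)=t$ and put
\[
x=(1-u)tQ,\qquad B=\{R>tQ\}\cup\{Z>x\}=\{R+D_u>tQ\}.
\]
Every $I$ in the supremum satisfies $(Z-x)I\leq(Z-x)\ind_B$, so that
\[
\E(ZI)\leq\E(Z;B)+x\{p-\Prob(B)\}.
\]
By Lemma \ref{lem:lim}, $\Prob(B)/p\to1$ and $\E(Z;B)/(p\,\Theta)\to J(u)t^{1-\alpha}$. Hence
\begin{equation}\label{eq:G}
\limsup_{p\downarrow0}G_p(t)\leq t-\Psi(u)\leq t-m.
\end{equation}
Fix $\eps>0$. Apply \eqref{eq:G} at the points $1+i\eps$, $i=1,\ldots,N$, where $1+N\eps\geq v+m$. Using monotonicity up to the last point and the bound $\ES_Z/\Theta$ beyond it, we find $p_\eps>0$ such that
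\begin{equation}\label{eq:Gunif}
G_p(t)\leq\min(t-m+2\eps,\ v+\eps),\qquad t\geq1,\quad p\leq p_\eps.
\end{equation}

\medskip\noindent\emph{Step 3: averaging over levels.}
Let $D$ be any addition and put
\[
t(p)=Q_{R+D}(1-p)/Q\geq1,\qquad y(p)=\Theta^D/\Theta\geq1.
\]
Since $D\geq0$, the weight $I=I_\tau(R+D)$ equals $1$ on $\{R>t(p)Q\}$. Also $p\,\theta^D=p\,\Theta^D-\E(ZI)$. Therefore, for $p\leq p_\eps$,
\begin{equation}\label{eq:level}
\theta^D/\Theta\geq y-G_p(t)\geq\max(y-t+m-2\eps,\ y-v-\eps).
\end{equation}
Let $M(p)=p\,\Theta$. By \eqref{eq:ES}, $M$ and $yM$ are absolutely continuous, with derivatives $Q$ and $tQ$. Hence
\[
y'=(t-y)(\log M)'\quad\text{almost everywhere}.
\]
Let $\Lambda$ be the supremum of $\theta^D/\Theta$ over $[\delta p,p]$ and let $L_p=\log\{M(p)/M(\delta p)\}$. Integrate the first bound in \eqref{eq:level} over this interval with respect to $\diff\log M$. Then use $y(\delta p)\geq1$ and the second bound in \eqref{eq:level} at $p$. We get
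\[
\Lambda L_p\geq(m-2\eps)L_p+y(\delta p)-y(p)\geq(m-2\eps)L_p+1-(\Lambda+v+\eps).
\]
Here $p_\eps$ and $L_p$ do not depend on $D$. Moreover $L_p\to L$, because $M$ is regularly varying at zero with index $1-\gamma$. Solving for $\Lambda$ and letting $p\downarrow0$ and $\eps\downarrow0$ proves (c). Letting $\delta\downarrow0$ in (c) proves the first part of (a). \qed

\subsection{Proof of Corollary \ref{cor:half}}

The criterion follows from Theorem \ref{theo:main}(a)--(b). If $\gamma\geq1/2$, then $\beta\geq1>\ow-\uw$. If $\gamma<1/2$, take $H$ concentrated on the vertices with $\beta<\ow<1$.

Since $K_u\geq1$, H\"older's inequality gives
\[
J(u)\leq\{\E(1-W)\}^\gamma\,[\E\{(1-W)K_u^\alpha\}]^{1-\gamma}\leq(1-\ow)^\gamma\{T(u)^\alpha-\ow\}^{1-\gamma},
\]
with equality when $W\in\{0,1\}$. As $T$ has range $[1,\infty)$, this proves \eqref{eq:worst} and the equality case. The expression minimised in \eqref{eq:worst} is nonnegative, and at $t=\gamma^{-\gamma}$ it tends to zero as $\gamma\downarrow0$. \qed

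\subsection{Proof of Proposition \ref{prop:single}}

For $t=T(u)$ put $g(t)=t-\Psi(u)$. This defines a continuous function on $[1,\infty)$. By Lemma \ref{lem:lim},
\[
\ell_p(t):=\frac{ptQ+\E(R-tQ)_+}{p\,\Theta}\to\ell(t):=(1-\gamma)t+\gamma t^{1-\alpha}.
\]
The convergence is locally uniform because each $\ell_p$ is $1$-Lipschitz. The claimed limit is $\inf_{t\geq1}\{\ell(t)-g(t)\}$, which is at most $\ow$.

For any $D$, \eqref{eq:ES} gives $y\geq\ell_p(t)$ in the notation of Step 3, so $\theta^D/\Theta\geq\ell_p(t)-G_p(t)$. By \eqref{eq:G}, the monotonicity of $G_p$ and the continuity of $g$, we have $G_p\leq g+o(1)$ uniformly on compact subsets of $[1,\infty)$. For $t\geq3/(1-\gamma)$ and small $p$ we have $\ell_p(t)-G_p(t)\geq tQ/\Theta-1\geq1$. This proves the lower bound.

For the upper bound fix $u$, and let $t=T(u)$ and $q=Q_{R+D_u}(\tau)$. Choose an event $B$ of probability $p$ with $\{R+D_u>q\}\subset B\subset\{R+D_u\geq q\}$, and take $D=(q+1-R)_+\ind_B$. Then $R+D\geq q+1$ on $B$ and $R+D\leq q$ off $B$, so $I_\tau(R+D)=\ind_B$ almost surely. Hence
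\[
p\,\theta^D\leq p(q+1)+\E(R-q)_+-\E(Z;B)=p\,\Theta\,\{\ell(t)-g(t)+o(1)\}.
\]
Finally, by \eqref{eq:Psi}, the right derivative of $\ell-g$ at $t=1$ is $-e(\uw)/\beta=-(\ow-\uw)/\beta$. It is negative unless $W$ is constant. \qed

\subsection{Proof of Theorem \ref{theo:speed}}

\emph{The case $\eta<\kappa$.}
Choose $b$ and $c$ with $1-\gamma+\eta<b<1/c<\gamma/\ow$. Given $D$, put $q=Q_{R+D}(\tau)$, $I^D=I_\tau(R+D)$ and $I=\ind\{R>Q\}$. Let $N(p)=p(\Theta^D-\Theta)\geq0$, so that $N'=q-Q$ almost everywhere. For small $p$ both weights have mean $p$, and
\[
p(\theta-\theta^D)=\E\{(Z-Q)(I^D-I)\}-N.
\]
The integrand is nonpositive on $\{R\leq Q\}$, zero on $\{R>q\}$, and at most $X$ on $\{Q<R\leq q\}$. Since $c>\alpha\ow$, Condition \ref{cond:dens} gives, for small $p$,
\[
\E(X;\,Q<R\leq q)=\int_Q^q\E(X/R\mid R=r)\,rf_R(r)\,\diff r\leq cp(q-Q).
\]
Suppose that \eqref{eq:saving} holds. As $\theta$ is regularly varying at zero with index $-\gamma$, we get $cpN'-N\geq p^{1+\eta}\theta\geq p^b$ for almost all small $p$. Equivalently,
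\[
(p^{-1/c}N)'\geq c^{-1}p^{\,b-1/c-1}.
\]
The right-hand side is not integrable at zero. Hence $p^{-1/c}N(p)\to-\infty$, contradicting $N\geq0$.

\medskip\noindent\emph{The case $\eta>\kappa$.}
Since $\alpha\kappa=1/\ow-(\alpha-1)\geq0$, we can choose $a>0$ and a continuity point $\eps\in(0,\ow)$ of the law of $W$ such that
\begin{equation}\label{eq:a}
\frac1{\ow-\eps}-(\alpha-1)<a<\alpha\eta.
\end{equation}
Let $\pi=\Prob(W\leq\eps)$, which lies in $(0,1)$ because $\uw=0$ and $\eps<\ow$. Put $w_0=\E(W\mid W\leq\eps)$ and $w_1=\E(W\mid W>\eps)$. Take $r_0\geq1$ such that $\phi(r)=r+r^{1-a}$ is increasing on $[r_0,\infty)$, and set
\[
B=\{X\leq\eps R\},\qquad D=R^{1-a}\,\ind_{B\cap\{R>r_0\}}.
\]
For small $p$, the quantile $q=Q_{R+D}(\tau)$ is not an atom and lies in $[Q,\phi(Q)]$. Thus $q_-=\phi^{-1}(q)$ satisfies $q_-\leq Q\leq q$ and $q-q_-\sim Q^{1-a}=o(Q)$.

The event $\{R+D>q\}$ is obtained from $\{R>Q\}$ by adding $B\cap\{q_-<R\leq Q\}$ and removing $B^\complement\cap\{Q<R\leq q\}$. These two sets have the same probability $\mu$. By Condition \ref{cond:dens},
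\[
\mu\sim\pi(Q-q_-)\frac{\alpha p}Q\sim(1-\pi)(q-Q)\frac{\alpha p}Q,\qquad\text{so}\qquad\mu\sim\alpha\pi(1-\pi)\,pQ^{-a}.
\]
The conditional means of $X$ on the two sets are $Q\{w_0+o(1)\}$ and $Q\{w_1+o(1)\}$. By Karamata's theorem, $\E(D;\,R+D>q)\sim\alpha\pi pQ^{1-a}/(\alpha-1+a)$. Using $(1-\pi)(w_1-w_0)=\ow-w_0$, we conclude that
\[
\theta^D-\theta=\alpha\pi Q^{1-a}\left\{\frac1{\alpha-1+a}-(\ow-w_0)+o(1)\right\}.
\]
The constant in braces is negative by \eqref{eq:a}, since $w_0\leq\eps$. So $1-\theta^D/\theta$ is asymptotic to a positive multiple of $Q^{-a}$. This is regularly varying at zero with index $a\gamma<\eta$, and \eqref{eq:saving} follows. \qed

\subsection{Proof of Theorem \ref{theo:game}}

(a) Let $\mathcal U=\{\bfu\in[0,\infty)^d:\sum_ju_j\leq(1-\beta)_+\}$. For $\bfu\in\mathcal U$ and $\bfx\in[0,\infty)^d$, the map $k\mapsto\sum_j\max(x_j,u_jk)$ is a contraction with constant $(1-\beta)_+$. Its fixed point $k_{\bfu}(\bfx)$ is jointly continuous, positively homogeneous in $\bfx$, and at least $\sum_jx_j$. With $K=k_{\bfu}(\bfW)$ put
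\[
w_j(\bfu)=\frac{\E\{\max(W_j,u_jK)K^{\alpha-1}\}}{\E K^\alpha}.
\]
These numbers add up to one, so $\bfu\mapsto\big((w_j(\bfu)-\beta)_+\big)_{j\leq d}$ maps $\mathcal U$ continuously into itself. By Brouwer's theorem it has a fixed point $\bfu$. The profile $D_j=\{u_jk_{\bfu}(\bfX)-X_j\}_+$ is regular, and $R^{\bfD}=k_{\bfu}(\bfX)$.

Fix $j$ and let $Z=\sum_{i\neq j}(X_i+D_i)$. The pair $(X_j,Z)$ is nonnegative and satisfies the assumptions of Section \ref{sec:ext}. The ES of its sum is asymptotic to a positive multiple of $\Theta$. Moreover $R^{\bfD}=\max\{X_j+Z,Z/(1-u_j)\}$, so $D_j$ is the floor at $u_j$ for this pair. By Lemma \ref{lem:lim} and \eqref{eq:e}, the pair has $e(u_j)=w_j(\bfu)-u_j$.

If $u_j>0$, then $e(u_j)=\beta$, so $u_j$ is the optimal floor. If $u_j=0$, then $D_j=0$, and the pair has $\ow=w_j(\bfu)\leq\beta$ and $\uw\geq0$. In both cases Theorem \ref{theo:signed} shows that no addition gives bank $j$ a lower cost.

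\medskip\noindent
(b) Let $(\boldsymbol Y,\boldsymbol\Delta)$ be a generator of $(\bfX,\bfD)$. Put $S=\sum_jY_j$ and $K=\sum_j(Y_j+\Delta_j)$, so that $\|S\|_\alpha=1$ and $\|K\|_\alpha=T_{\bfD}$. Let $\langle\cdot\rangle$ denote expectation under the density $(K/T_{\bfD})^\alpha$, and set
\[
A_j=(Y_j+\Delta_j)/K,\qquad w_j=\langle A_j\rangle,\qquad u_j=(w_j-\beta)_+.
\]
For small $s>0$, bank $j$ may deviate to
\[
D_j+s\{(w_j-\beta)R^{\bfD}-X_j-D_j\}_+\qquad\text{or to}\qquad(1-s)D_j.
\]
By Lemma \ref{lem:lim} its cost is then the function $\varphi(s)$ of Lemma \ref{lem:der}, applied to $Y_j+\Delta_j$ and $K$. At $s=0$ the two deviations have $U=(w_j-\beta-A_j)_+$ and $U=-\Delta_j/K$, and in both cases $\varphi'(0)\geq0$. By \eqref{eq:d1}, the first deviation forces $A_j\geq w_j-\beta$. The second then forces $\Delta_j=0$ on $\{A_j>w_j-\beta\}$. Both statements hold almost surely on $\{K>0\}$.

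Thus $E_j:=A_j-u_j$ is nonnegative, and $Y_j/K=E_j+u_j$ on $\{E_j>0\}$. The sum $\sum_jE_j$ equals the constant $x=1-\sum_ju_j=\sum_j\min(w_j,\beta)>0$. Since $\ind\{E_j>0\}\geq E_j/x$,
\[
\frac SK\geq\sum_j(E_j+u_j)\ind\{E_j>0\}\geq x+\frac1x\sum_ju_jE_j.
\]
Now $\langle E_j\rangle=\beta$ whenever $u_j>0$. By Jensen's inequality,
\[
\frac1{T_{\bfD}}=\big\langle(S/K)^\alpha\big\rangle^{1/\alpha}\geq\langle S/K\rangle\geq x+\frac{\beta(1-x)}x\geq2\sqrt\beta-\beta.
\]
This is \eqref{eq:poa}. If $\beta\geq1$, then all $u_j$ vanish and $x=1$. The same display gives $T_{\bfD}\leq1$, and hence $T_{\bfD}=1$.

\medskip\noindent
(c) By symmetry, $u_j=1/d-\beta$ is a fixed point of the map in (a). At every vertex $k_{\bfu}=1/\{1-(d-1)u_1\}$, which is the stated value. For $\gamma=1/(d^2+1)$ we have $\beta=d^{-2}$, and both sides of \eqref{eq:poa} equal $d^2/(2d-1)$. \qed

\subsection{Proof of Theorem \ref{theo:div}}

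Let $(Y_0,Y_1,V)$ be a generator of $(X^{(0)},X^{(1)},Z)$ on the scale of their sum, and let $Y_\lambda=(1-\lambda)Y_0+\lambda Y_1$. By Lemma \ref{lem:lim},
\[
\Phi(\lambda)=\frac{\E\{Y_\lambda(Y_\lambda+V)^{\alpha-1}\}}{\|V\|_\alpha\,\|Y_\lambda+V\|_\alpha^{\alpha-1}},
\]
which is continuous on $[0,1]$. For $0<\lambda<1$ we have $|Y_1-Y_0|\leq Y_\lambda/\min(\lambda,1-\lambda)$. So Lemma \ref{lem:der} applies with $h=Y_1-Y_0$, $w=\ow(\lambda)$ and $0\leq A\leq1$.

Consider the factor $2-(\alpha-1)w+(\alpha-2)A$ in \eqref{eq:d2}. If $\alpha\leq2$, it is at least $1$. If $\alpha>2$, it is nonnegative as soon as $w\leq2\beta$. Under the hypothesis, therefore,
\[
\lambda\mapsto\Phi'(\lambda)\exp\left\{2(\alpha-1)\int_{1/2}^\lambda c(s)\,\diff s\right\}
\]
is nondecreasing on $(0,1)$. Thus $\Phi'$ cannot pass from positive to negative values, and $\Phi$ is quasi-convex. When $\gamma\geq1/3$ the hypothesis holds because $2\beta\geq1$.

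For the converse, fix $b_0\in(2\beta,b)$. Let $(Y_0,Y_1,V)$ equal $(1,1,0)$ with probability $b_0$, and each of $(0,2\eps,1)$ and $(2\eps,0,1)$ with probability $(1-b_0)/2$. Multiply this vector by an independent Pareto variable with tail $x^{-\alpha}$. As $\eps\downarrow0$, $\ow(\lambda)\to b_0$ uniformly in $\lambda$.

By symmetry $\Phi(\lambda)=\Phi(1-\lambda)$, and $a=c=0$ at $\lambda=1/2$. There $U$ vanishes on the first atom, while $U\neq0$ and $A=\eps/(1+\eps)$ on the other two. By \eqref{eq:d2}, $\Phi''(1/2)$ has the sign of
\[
2-(\alpha-1)\ow(1/2)+(\alpha-2)\frac{\eps}{1+\eps},
\]
which is negative for small $\eps$. Fix such an $\eps$ with $\sup_\lambda\ow(\lambda)<b$. Then $1/2$ is a strict local maximum of $\Phi$, and for small $s>0$ the positions $X^{(1/2-s)}$ and $X^{(1/2+s)}$ have the required properties. \qed

\end{document}
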